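# Reaching Further with Energies: Sharp Cutoff Exponents for Conservative and Direct Force Models in Bulk Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

A local model can predict interatomic forces directly, or obtain them by differentiating a sum of site energies. The second, conservative kind is often credited with twice the range. This bounds what its forces can depend on, but not what they can approximate. We determine the guaranteed gain in bulk matter, meaning infinite configurations with bounded voids and a minimum distance up to finitely many defects. We consider every equivariant conservative force field with $p$ bounded derivatives whose dependence on distant atoms decays faster than any power. We compare the exponential rates at which the best worst-case force errors of the two model classes decay with their range. The possible ratios of the conservative to the direct rate are exactly the numbers between $\max\{1,\frac{p}{p+1}\sqrt{8/3}\}$ and $2$. For smooth forces the guaranteed gain is therefore $\sqrt{8/3}\approx1.63$, the constant of Jung's theorem. We also show that a test which deletes at most four atoms determines the conservative rate of each such force field, and we construct site energies that attain this rate.

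## 1 Introduction

Gasteiger, Becker and Günnemann introduced GemNet [1] with two ways of predicting forces. One differentiates a learned energy. The other reads the forces directly from the same local representation. The direct variant was faster. It had 44% and 48% larger errors on two datasets, but was competitive on a third, and the authors left the choice to the application. Both designs are now widely used.

Universality theorems cannot settle this choice, because they let the model see the entire system. In a large system a model only sees a receptive field of some radius $R$, which we call its range. We therefore ask: *at equal range, which design can be more accurate, and by how much?*

Each design has an apparent advantage. A conservative force sums over the site energies of all neighbors, so it depends on atoms up to distance $2R$ [2, 3]. A direct model has no integrability constraint, so it can return the best guess for each environment separately. A priori it is not even clear that an accurate direct model implies the existence of an accurate local energy.

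We answer the question for the asymptotic worst-case error in bulk matter. Consider an interaction within a group of atoms. A direct model must see the group from each of its members, so it needs the group's *diameter*. A conservative model can assign the interaction to any atom near the group's center, so it only needs the *radius* of the smallest enclosing ball. The ratio of these lengths lies between $\sqrt{8/3}$ and $2$.

Turning this picture into a theorem takes three ideas. First, we are only given forces, so we have to construct the energy of inserting an atom. Second, we know nothing about clusters in vacuum, so we embed them in a random crystal. Third, there are exponentially many groups, and their interactions need not be absolutely summable. We collect them by their enclosing balls, which leaves polynomially many small terms.

For equivariant conservative bulk force fields with $p\ge1$ bounded derivatives and superpolynomial locality, we obtain:

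- **A sharp comparison.** The conservative error exponent is between $\max\{1,\frac{p}{p+1}\sqrt{8/3}\}$ and $2$ times the direct one. Every ratio in this interval occurs.
- **A quadruplet locality test** that determines the conservative exponent of each force field.
- **The enclosing-ball potential**, an explicit model that attains this exponent. Forces of finite range $r$ are reproduced exactly at range $\sqrt{3/8}\,r+O(1)$, with a constant that depends on the bounds on voids and defects.

## 2 Related work

**Direct and conservative forces.** The closest work is by Bigi, Langer and Ceriotti [2]. They discuss the doubled range of conservative forces, which they attribute to Artrith et al. [3]. They report about 30% larger errors for a direct model of bulk water, and give empirical evidence that direct models need a larger range. The doubling argument is the upper bound in Theorem 1. To our knowledge the lower bound, its sharpness and the quadruplet test are new.

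**Expressiveness of geometric networks.** Universality or completeness is known for tensor field networks [4], for fully connected versions of DimeNet and GemNet [5], and for message passing with scalar and vector channels on complete graphs [6]. These results concern functions of the atoms that a model sees. We study the error caused by those it does not see.

**Locality of interactions.** Chen and Ortner [7] and Ortner, Thomas and Chen [8] constructed exponentially localized site energies for tight-binding models. Their proofs use the Hamiltonian, whereas we assume no underlying model. In practice, cutoffs are assessed by perturbing the atoms outside a ball and recording the force at its center [9]. The worst case of this test measures the optimal *direct* error up to a factor of two.

**Potentials from local data.** Recovering interactions by Möbius inversion is the standard proof of the Hammersley–Clifford theorem [10, 11]. Sullivan [12] and Kozlov [13] treated quasilocal interactions. These results start from conditional probabilities, which already contain the insertion energies.

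**Enclosing balls.** We use Jung's theorem [14] and the partition of subsets by their smallest enclosing balls, as described by Bauer and Edelsbrunner [15]. Shortening an inclusion–exclusion formula through geometry is an idea familiar from unions of balls [16].

## 3 Cutoff exponents of direct and conservative models

**Preliminaries.** An atom $a$ consists of a position $x_a\in\mathbb R^3$ and a species from a fixed finite list. For an integer $k\ge3$, let $\mathcal D_k$ be the class of sets $X$ of atoms such that

- **(D1)** every closed ball of radius $k$ contains an atom, in which case we call $X$ *$k$-dense*;
- **(D2)** distinct atoms are at least $1/k$ apart, and at least $1$ apart after deleting at most $k$ atoms.

The union $\mathcal D=\bigcup_k\mathcal D_k$ contains all periodic structures with distances at least $1$. It is closed under adding, deleting and moving finitely many atoms without collisions. We write $\nabla_b$ for the gradient in $x_b$, $\operatorname{rad}S$ for the radius of the smallest closed ball containing a finite set $S$, and $J=\sqrt{8/3}$.

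**Models.** A force field $F$ assigns a vector $F_b(X)$ to every $b\in X\in\mathcal D$.

A *direct model of range $R$* is a force field $G$ for which $G_b(X)$ depends only on $b$ and the atoms within distance $R$ of it. We require neither symmetry nor continuity.

A *conservative model of range $R$* is given by site energies $u_a(X)$. They are invariant under isometries, are $C^1$ in the positions, and depend only on $a$ and the atoms within distance $R$ of it. The predicted forces are
$$G_b(X)=-\sum_{a\in X}\nabla_bu_a(X).$$

The error of a model on $\mathcal D_k$ is $\sup_{b\in X\in\mathcal D_k}|F_b(X)-G_b(X)|$. We denote its infimum over direct models by $d_k(R)$ and its infimum over conservative models by $e_k(R)$. Both are non-increasing in $R$. If $X,X'\in\mathcal D_k$ agree within distance $R$ of $b$, then
$$|F_b(X)-F_b(X')|\le2d_k(R).\tag{1}$$

**Admissible force fields.** For $p\in\{1,2,\dots,\infty\}$, we call $F$ *$p$-admissible* if it has the following properties.

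- **(A1)** It is equivariant under all isometries, including reflections.
- **(A2)** It is conservative. If finitely many atoms move and the others are fixed, the forces on the moving atoms are the negative gradient of a $C^{p+1}$ function on their collision-free placements.
- **(A3)** For every $k$ and every finite $j$ with $0\le j\le p$, the partial derivatives of order $j$ of $F_b$ are uniformly bounded on $\mathcal D_k$.
- **(A4)** For every $k$, the error $d_k(R)$ decays faster than every power of $R$.

**Cutoff exponents.** We measure the decay of the optimal errors by the following numbers in $[0,\infty]$:
$$\alpha_{\rm dir}=\inf_k\liminf_{R\to\infty}\frac{-\log d_k(R)}{R},\qquad \alpha_{\rm cons}=\inf_k\liminf_{R\to\infty}\frac{-\log e_k(R)}{R}.$$
Let $\kappa_p=\max\{1,\frac{p}{p+1}J\}$ and $\kappa_\infty=J$.

**Theorem 1.** *Every $p$-admissible force field satisfies*
$$\kappa_p\,\alpha_{\rm dir}\le\alpha_{\rm cons}\le2\,\alpha_{\rm dir}.$$

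We derive this theorem in Section 4. No further restriction on the ratio holds (see Appendix E):

**Theorem 2.** *For every $p$ and every $\kappa\in[\kappa_p,2]$ there is a $p$-admissible force field such that, for every $k$,*
$$d_k(R)=e^{-R+o(R)}\qquad\text{and}\qquad e_k(R)=e^{-\kappa R+o(R)}.$$

The guaranteed gain thus grows with the smoothness of the forces:

| Bounded derivatives $p$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Guaranteed ratio $\kappa_p$ (rounded) | 1 | 1.089 | 1.225 | 1.306 | 1.633 |

For example, suppose that $p=\infty$ and $d_k(R)=e^{-\alpha R+o(R)}$ for all $k$, with $0<\alpha<\infty$. Then $e_k(R)\le d_k(R)^{J-o(1)}$. As the target error tends to zero, a conservative model needs at most a fraction $(3/8)^{3/2}+o(1)<1/4$ of the receptive volume of a direct one.

## 4 From pairs to quadruplets

**The quadruplet test.** For a function $f$ of sets of atoms and a finite set $\beta\subseteq Y$, define the mixed difference
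$$\Delta_\beta f(Y)=\sum_{\gamma\subseteq\beta}(-1)^{|\gamma|}f(Y\setminus\gamma).$$
The vector $\Delta_\beta F_b(Y)$ measures the joint influence of the atoms in $\beta$ on the force on $b$. Local models cannot represent this influence if the atoms are spread too widely (see Appendix A):

**Lemma 1.** *Let $b\in Y$, let $\beta\subseteq Y\setminus\{b\}$ be finite, and let $Y$ and $Y\setminus\beta$ lie in $\mathcal D_k$.*

1. *If an atom of $\beta$ is further than $R$ from $b$, then $|\Delta_\beta F_b(Y)|\le2^{|\beta|}d_k(R)$.*
2. *If $\operatorname{rad}(\beta\cup\{b\})>R$, then $|\Delta_\beta F_b(Y)|\le2^{|\beta|}\min\{d_k(R),e_k(R)\}$.*

Let $q_k(R)$ be the supremum of $|\Delta_\beta F_b(Y)|$ over all such $Y,b,\beta$ with
$$|\beta|\le4\qquad\text{and}\qquad\operatorname{rad}(\beta\cup\{b\})>R.$$
Define $\alpha_{\rm quad}$ from $q_k$ in the same way as the other two exponents. Lemma 1 gives $q_k(R)\le16\,e_k(R)$. Our central result is a converse (see Appendix C):

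**Theorem 3.** *Let $F$ be $1$-admissible and $R\ge12k$. There is a conservative model of range $R$ whose error on $\mathcal D_k$ is at most*
$$C_k\int_{R-11k}^\infty t^{13}\,q_{42k}(t)\,dt,$$
*where $C_k$ depends only on $k$. In particular, $\alpha_{\rm cons}=\alpha_{\rm quad}$.*

This theorem does not restrict the body order of $F$. The test deletes only four atoms, but it does so in arbitrary surroundings.

**Jung's constant.** A set of radius larger than $R$ contains two atoms that are more than $JR$ apart. If one of them is $b$, then (1) bounds the test. Otherwise we use conservativity to transfer their weak interaction to the force on $b$. This is the step that needs smoothness (see Appendix D):

**Theorem 4.** *Let $F$ be $p$-admissible with $p<\infty$. There is a constant $C=C(F,k,p)$ such that for all $R\ge1$,*
$$q_k(R)\le C\Big(\int_{JR-1}^\infty d_{4k}(t)\,dt\Big)^{p/(p+1)}.$$

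*Proof of Theorem 1.* Lemma 1 gives $\alpha_{\rm quad}\ge\alpha_{\rm dir}$, and Theorem 4 gives $\alpha_{\rm quad}\ge\frac p{p+1}J\alpha_{\rm dir}$. For $p=\infty$ we apply Theorem 4 to every finite order. The lower bound now follows from Theorem 3. The forces of a conservative model of range $R$ form a direct model of range $2R$. Hence $d_k(2R)\le e_k(R)$, which gives the upper bound. ∎

**Corollary 1.** *Let $F$ be $1$-admissible, and let $F_b$ depend only on the atoms within distance $r$ of $b$. Then on $\mathcal D_k$ it equals the force of a conservative model of range $\sqrt{3/8}\,r+12k$. The coefficient $\sqrt{3/8}$ cannot be lowered.*

*Proof.* All direct errors vanish from range $r$ on. By Theorem 4, $q_{42k}(t)=0$ for $t\ge r/J+k$, so the error in Theorem 3 is zero. Optimality is shown at the end of Appendix E. ∎

## 5 The enclosing-ball potential

We now construct the model of Theorem 3. Fix $k$, a $1$-admissible $F$ and $R\ge12k$, and set $R_0=R-4k$.

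**Energies from forces.** Let $\Lambda$ be the crystal with one atom of a fixed species at each point of $k\mathbb Z^3$. Let $\mathcal L$ be the set of configurations that differ from $\Lambda$ in finitely many atoms. We write $a\to\infty$ if $|x_a|\to\infty$ while the distance from $x_a$ to $\Lambda$ stays bounded below. Forces do not compare configurations with different numbers of atoms, but locality provides a consistent way of doing so (see Appendix B):

**Lemma 2.** *There is a function $E:\mathcal L\to\mathbb R$ with $E(\Lambda)=0$ such that*

1. *$-\nabla_bE(Y)=F_b(Y)$ for all $b\in Y\in\mathcal L$;*
2. *for $Y,Y'\in\mathcal L$, the insertion energies $\mu(a|Y)=E(Y\cup\{a\})-E(Y)$ satisfy $\mu(a|Y)-\mu(a|Y')\to0$ as $a\to\infty$;*
3. *$E$ is invariant under translations by $k\mathbb Z^3$.*

**Embedding in a random crystal.** Let $g(x)=Q(x+t)$ be a random isometry, with $Q$ Haar distributed in $\mathrm O(3)$ and $t$ uniform in $[0,k)^3$. Give each atom $a$ a random *marker* $y_a$ with density $\varphi(y_a-x_a)$. Here $\varphi$ is a fixed smooth radial probability density supported in the open unit ball. All these variables are independent.

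For a finite set $S$ of atoms, we delete the crystal atoms near its markers and insert $S$:
$$H(S)=S\cup\{\lambda\in g\Lambda:\ |x_\lambda-y_a|>4k\text{ for all }a\in S\}.$$
Every point is within $k$ of a crystal site, and a deleted site is within $5k$ of $S$. The remaining sites are more than $3k$ from $S$. Hence, if $S\subseteq X\in\mathcal D_k$, then $H(S)$ is $6k$-dense and satisfies (D2) with the same $k$. We define
$$f(S)=E(g^{-1}H(S)),\qquad V(S)=\Delta_Sf(S).$$
For finite sets $\beta\subseteq Y$, Möbius inversion gives
$$\sum_{\beta\subseteq S\subseteq Y}V(S)=\Delta_\beta f(Y).\tag{2}$$

**Site energies.** For non-empty $S$, let $B_S$ be the smallest ball containing its markers, with center $o_S$ and radius $t_S$. We keep the interaction $V(S)$ if $t_S\le R_0$, and distribute it over the atoms near $o_S$.

Choose a smooth radial function $\psi\ge0$ that equals $1$ up to radius $2k$ and vanishes beyond $3k$. Choose a smooth function $\vartheta>0$ with $\vartheta(s)=s$ for $s\ge1$. The *enclosing-ball potential* is
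$$u_a(X)=\sum_{\substack{S\subseteq X\\ 0<|S|<\infty}}\mathbb E\Big[\mathbf 1(t_S\le R_0)\;\frac{\psi(x_a-o_S)}{\vartheta\big(\sum_{c\in X}\psi(x_c-o_S)\big)}\;V(S)\Big].\tag{3}$$
All discrete decisions depend only on $g$ and the markers. Averaging over them makes the model differentiable.

**Cancellation.** Almost surely, any four or fewer markers are affinely independent, and no further marker lies on the smallest sphere through them. The boundary of $B_S$ is the smallest sphere through the markers of some $\beta\subseteq S$ with $|\beta|\le4$ and $B_\beta=B_S$ (fact (G1) in Appendix A). Thus $\beta$ consists of *all* atoms whose markers lie on this boundary. We call such a set $\beta$ a *support*.

Let $X_\beta$ be the set of atoms with markers in $B_\beta$. It follows that
$$B_S=B_\beta\iff\beta\subseteq S\subseteq X_\beta.\tag{4}$$
This is the interval partition of [15, Corollary 4.5]. By (2), the interactions in one interval sum to $\Delta_\beta f(X_\beta)$, which has at most 16 terms. For each sample of $g$ and the markers, the exponentially long sum in (3) therefore reduces to $O_k(R^{12})$ values of $E$. The same cancellation controls the discarded interactions.

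**Polynomial models.** Standard site energies suffice to attain the optimal exponent. Let $\chi$ be a smooth radial envelope that is positive for $|x|<R'$ and zero elsewhere. Call a conservative model *polynomial* if, for each species of $a$, the site energy is a polynomial in finitely many moments
$$\sum_{c\ne a\text{ of species }z}\chi(x_c-x_a)^m\,(x_c-x_a)^n,$$
where $m\ge1$ and $n$ is a multi-index. This is the form of moment tensor potentials [17] and the atomic cluster expansion [18]. The usual density argument gives (see Appendix F):

**Proposition 1.** *For every $R'>R$ and $\eta>0$, some polynomial model of range $R'$ has error at most $e_k(R)+\eta$ on $\mathcal D_k$.*

**Limitations.** Our results concern bulk matter. Two isolated atoms have no third atom between them to carry their interaction, so the theorems do not explain the small-molecule results of [1]. Errors are taken in the worst case over $\mathcal D_k$, not averaged over a thermal distribution. Assumption (A4) excludes power-law tails such as unscreened electrostatics. The constants are large, and we make no claim at a particular practical cutoff. Finally, we compare optimal models, and say nothing about training or about whether a given GemNet reaches the optimum.

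## 6 Conclusion

We determined the possible ratios between the cutoff exponents of conservative and direct models for admissible bulk force fields. In this setting, differentiating an energy never lowers the exponent. It strictly raises every finite positive exponent once the forces have two bounded derivatives, and for smooth forces the sharp guaranteed factor is $\sqrt{8/3}$. The usual locality test measures the range needed by a direct model. The quadruplet test is its counterpart for conservative models.

## A Geometric facts and proof of Lemma 1

We use three classical facts about finite non-empty sets $S\subset\mathbb R^3$.

- **(G1)** The smallest enclosing ball is unique. Its center lies in the convex hull of at most four points of $S$ on its boundary, and these points have the same smallest enclosing ball.
- **(G2)** $\operatorname{diam}S\ge J\operatorname{rad}S$ (Jung [14]).
- **(G3)** $\operatorname{rad}S=\min_o\max_{x\in S}|x-o|$ is a convex function of the points. If every point of $S$ is within $\delta$ of a set $T$, then $\operatorname{rad}T\ge\operatorname{rad}S-\delta$.

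We will often move one atom through a configuration while avoiding the others.

**Lemma A.** *Let the points of $Y$ be at least $2\delta$ apart. Let $\ell(s)$ be a unit-speed segment or ray whose endpoints have distance at least $\delta$ from $Y$. Then there is a piecewise smooth path $x(s)$ with the same endpoints such that*
$$|x'(s)|\le2,\qquad|x(s)-\ell(s)|\le2\delta,\qquad\operatorname{dist}(x(s),Y)\ge\delta.$$

*Proof.* The open balls of radius $\delta$ around the points of $Y$ are disjoint. Replace each chord that $\ell$ cuts from one of them by a shortest arc on its boundary, traversed at constant speed. The arc is at most $\pi/2$ times as long as the chord, and both lie in the same closed ball. ∎

We call $x(s)$ the *detoured* segment or ray.

*Proof of Lemma 1.* All configurations $Y\setminus\gamma$ with $\gamma\subseteq\beta$ lie in $\mathcal D_k$. It therefore suffices to show that $\Delta_\beta G_b(Y)=0$ for each model $G$ in question.

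Let $G$ be direct, and let $c\in\beta$ be further than $R$ from $b$. Then $G_b(Y\setminus\gamma)$ does not depend on whether $c\in\gamma$, so the terms cancel in pairs. Such a $c$ exists in particular if $\operatorname{rad}(\beta\cup\{b\})>R$.

Let $G$ be conservative and $\operatorname{rad}(\beta\cup\{b\})>R$. A site $a\in Y$ contributes $-\nabla_bu_a(Y\setminus\gamma)$ if $a\notin\gamma$, and zero otherwise. Some $c\in\beta\cup\{b\}$ is further than $R$ from $a$. If $c=b$, the contribution vanishes. Otherwise it does not depend on whether $c\in\gamma$, and the terms again cancel. ∎

## B Proof of Lemma 2

We abbreviate $Y\cup\{a\}$ by $Y+a$. For $Y\in\mathcal L$ and each species of $a$, (A2) provides a function $\mu(a|Y)$ with $-\nabla_a\mu(a|Y)=F_a(Y+a)$. It is unique up to a constant. We fix $\mu(\cdot|\Lambda)$ arbitrarily.

**Normalization.** Fix a small $\delta>0$, and let $\Omega$ be the set of points at distance at least $\delta$ from $\Lambda$. For distant $x_a\in\Omega$, the configurations $Y+a$ and $\Lambda+a$ lie in one fixed class $\mathcal D_{k'}$. They agree within distance $|x_a|-O(1)$ of $a$. By (1) and (A4), the gradient of $\mu(a|Y)-\mu(a|\Lambda)$ is $O(|x_a|^{-3})$ there.

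For large $t$, any two points of $\Omega$ with norms in $[t,2t]$ can be joined by two detoured segments of total length $O(t)$ that stay outside the ball of radius $t/2$. The difference therefore oscillates by $O(t^{-2})$ on this shell. Summing over dyadic shells shows that it has a limit as $a\to\infty$. The limit does not depend on $\delta$, since the sets $\Omega$ are nested. We choose the constant in $\mu(\cdot|Y)$ so that the limit is zero.

**Insertions commute.** Let $P(a,b)$ be a joint potential for two atoms added to $Y$, and set
$$D(a,b)=P(a,b)-\mu(a|Y)-\mu(b|Y).$$
Comparing gradients and using the normalization gives
$$\mu(a|Y+b)-\mu(a|Y)=D(a,b)-h_1(b),\qquad h_1(b)=\lim_{a\to\infty}D(a,b),$$
$$\mu(b|Y+a)-\mu(b|Y)=D(a,b)-h_2(a),\qquad h_2(a)=\lim_{b\to\infty}D(a,b).$$
As $a\to\infty$, the gradient $\nabla_bD=F_b(Y+b)-F_b(Y+a+b)$ tends to zero, uniformly for $b$ on any compact path that avoids $Y$. Hence $h_1$ is constant, and by symmetry so is $h_2$.

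Now place $a$ and $b$ at a large distance $\ell$ from each other and at distance at least $\delta$ from $Y$. Moving $a$ along the detoured ray that points away from $b$ gives $D(a,b)-h_1=O(\ell^{-2})$. In the same way $D(a,b)-h_2=O(\ell^{-2})$. Thus $h_1=h_2$, and
$$\mu(a|Y)+\mu(b|Y+a)=\mu(b|Y)+\mu(a|Y+b).$$

**The energy.** The total energy $\mu(A|Y)$ of inserting a finite set $A$ atom by atom is therefore independent of the order. For any $Z\in\mathcal L$ with $Z\subseteq Y\cap\Lambda$, define
$$E(Y)=\mu(Y\setminus Z\,|\,Z)-\mu(\Lambda\setminus Z\,|\,Z).$$
Shrinking $Z$ adds the same amount to both terms, so $E$ is well defined. It satisfies $E(\Lambda)=0$ and $E(Y+a)-E(Y)=\mu(a|Y)$. This proves claims 1 and 2.

Finally, let $\pi$ be the reflection in a plane on which one coordinate equals a multiple of $k/2$. It preserves $\Lambda$. By (A1), $\mu(\pi a|\Lambda)-\mu(a|\Lambda)$ has zero gradient. It vanishes on the mirror plane, and hence everywhere. Likewise $\mu(\pi a|\pi Y)-\mu(a|Y)$ has zero gradient, and it tends to zero as $a\to\infty$. Hence $E(\pi Y)=E(Y)$. Products of these reflections include all translations by $k\mathbb Z^3$. ∎

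## C Proof of Theorem 3

In this appendix, $C$ denotes constants that depend only on $k$. We write $q=q_{42k}$ and
$$\bar q(t)=\int_0^\infty q(\max\{t,s\})\,ds=t\,q(t)+\int_t^\infty q(s)\,ds.$$
Both functions are non-increasing, and they are finite by Lemma 1 and (A4). We also write $E_g(Y)=E(g^{-1}Y)$. By (A1), claims 1 and 2 of Lemma 2 hold for $E_g$ and the crystal $g\Lambda$.

**Step 1: Equation (3) defines a conservative model of range $R$.** A term can only be non-zero if $|x_a-o_S|\le3k$. The atoms of $S$ then lie within $R_0+3k+1\le R$ of $a$. The atoms that contribute to the denominator lie within $6k\le R$ of $a$.

For fixed $g$ and markers, the integrand is $C^1$ in the positions, and so are the densities $\varphi(y_c-x_c)$. The integrand and its gradient are locally bounded, uniformly in $g$ and the markers. Indeed, only finitely many patterns of deleted lattice sites occur, and for each pattern the inserted atoms range over a relatively compact set of collision-free placements. Hence $u_a$ is $C^1$, and we may differentiate under the integral.

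By claim 3 of Lemma 2, $E_g$ depends only on $g$ modulo lattice translations. The distribution of this coset is invariant under isometries. Since $\varphi$ and $\psi$ are radial, $u_a$ is invariant.

**Step 2: A formula for the error.** Fix $b\in X\in\mathcal D_k$. By (D1), the weights in (3) sum to one over $a$, and this remains true when $b$ moves slightly. The predicted force is therefore
$$G_b(X)=-\nabla_b\,\mathbb E\sum_{S\ni b,\ t_S\le R_0}V(S).$$
Let $L\ge2R$, and let $X^L$ be the set of atoms within distance $L$ of $b$. We keep its members fixed when differentiating. It contains every $S$ in this sum. By (2),
$$\sum_{b\in S\subseteq X^L}V(S)=f(X^L)-f(X^L\setminus\{b\}).$$
The last term depends on neither $x_b$ nor $y_b$.

The configuration $H(X^L)$ does not depend on $y_b$ either. A crystal site within $4k$ of $y_b$ has at least two atoms of $X$ within distance $3k$, by (D1). One of them differs from $b$, belongs to $X^L$, and deletes the site. Consequently
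$$-\nabla_b\,\mathbb E\sum_{b\in S\subseteq X^L}V(S)=\mathbb E\,F_b(H(X^L)).$$
By (D1), all crystal sites within $L-k$ of $b$ are deleted, so $H(X^L)$ agrees with $X$ in this ball. By (1), the right-hand side is within $2d_{6k}(L-k)$ of $F_b(X)$. We obtain
$$F_b(X)-G_b(X)=-\lim_{L\to\infty}\nabla_b\,\mathbb E\,\Theta_L,\qquad\Theta_L=\sum_{b\in S\subseteq X^L,\ t_S>R_0}V(S).\tag{5}$$
Applying (4) and (2) within $X^L$ gives, almost surely,
$$\Theta_L=\sum_{\substack{\text{supports }\beta:\\ t_\beta>R_0,\ y_b\in B_\beta}}\Delta_{\beta\cup\{b\}}f(X^L_\beta).\tag{6}$$

**Step 3: Reduction to deletions of single atoms.** Fix $g$, the markers and one support in (6). We ignore the null event that a crystal site coincides with an atom of $X$. Set $\sigma=\beta\cup\{b\}$ and $t=t_\beta-6k\ge2k$. Over this step and the next we prove
$$|\Delta_\sigma f(X^L_\beta)|+|\nabla_b\Delta_\sigma f(X^L_\beta)|\le C\,\bar q(t).\tag{7}$$

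Deleting an atom from the argument of $f$ can also restore crystal atoms. To separate these effects, let $Y_0=H(X^L_\beta)\setminus\sigma$ and write
$$H(X^L_\beta\setminus\gamma)=Y_0\cup A_\gamma\qquad(\gamma\subseteq\sigma).$$
Here $A_\gamma$ consists of $\sigma\setminus\gamma$ and the crystal atoms that were deleted only by markers of $\gamma$. The union of all $A_\gamma$ has at most $5+5\cdot9^3$ atoms.

The set $Y_0$ arises from a $6k$-dense set by deleting at most five atoms. It is $42k$-dense, since a ball of radius $42k$ contains six disjoint closed balls of radius $6k$. Every set between $Y_0$ and some $Y_0\cup A_\gamma$ is therefore $42k$-dense and satisfies (D2) with the original $k$.

For $T$ contained in some $A_\gamma$, let $W(T)=\Delta_TE_g(Y_0\cup T)$. Möbius inversion gives $E_g(Y_0\cup A_\gamma)=\sum_{T\subseteq A_\gamma}W(T)$, and thus
$$\Delta_\sigma f(X^L_\beta)=\sum_Tc_TW(T),\qquad c_T=\sum_{\gamma\subseteq\sigma}(-1)^{|\gamma|}\,\mathbf 1(T\subseteq A_\gamma).$$
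The sum has boundedly many terms, $|c_T|\le32$, and the coefficients depend only on $g$ and the markers.

Suppose that some $a\in\sigma$ has no atom of $T$ within distance $5k$. Then $a\notin T$, and the marker of $a$ deletes no atom of $T$. The indicator does not depend on whether $a\in\gamma$, so $c_T=0$. For every remaining $T$, (G3) gives
$$\operatorname{rad}T\ge\operatorname{rad}\sigma-5k\ge t_\beta-1-5k\ge t+2.$$

**Step 4: Bounding $W(T)$ by the quadruplet test.** By (G1), there is $\tau\subseteq T$ with $2\le|\tau|\le4$ and $t_0:=\operatorname{rad}\tau=\operatorname{rad}T\ge t+2$.

If $b\notin T$, then $\nabla_bW(T)=0$. Otherwise $\nabla_bW(T)$ is a sum of boundedly many terms $\pm\Delta_{\tau\setminus\{b\}}F_b(Y)$ with $Y_0\cup\tau\cup\{b\}\subseteq Y\subseteq Y_0\cup T$. Each has norm at most $q(t)\le\bar q(t)$.

The value $W(T)$ is a sum of boundedly many terms $\pm\Delta_\tau E_g(Y)$ with $Y_0\cup\tau\subseteq Y\subseteq Y_0\cup T$. To bound one of them, we move an atom $a\in\tau$ to infinity. By convexity, there is a ray from $x_a$ along which $\operatorname{rad}\tau\ge t_0$. At distance $s$ along this ray, $a$ is at least $s-2t_0$ from the other atoms of $\tau$, so also $\operatorname{rad}\tau\ge s/2-t_0$. Averaging these two bounds gives $\operatorname{rad}\tau\ge\max\{t_0,s/4\}$.

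We detour the ray around $Y\setminus\{a\}$ with $\delta=1/(2k)$. Along the resulting path, $\operatorname{rad}\tau>\max\{t,s/4-1\}$, and all configurations involved lie in $\mathcal D_{42k}$. Hence
$$|\nabla_a\Delta_\tau E_g(Y)|=|\Delta_{\tau\setminus\{a\}}F_a(Y)|\le q(\max\{t,s/4-1\}).$$
Since $|\tau|\ge2$, the quantity $\Delta_\tau E_g(Y)$ is a sum of differences of insertion energies of $a$. It tends to zero along the path by claim 2 of Lemma 2. Integrating yields
$$|\Delta_\tau E_g(Y)|\le2\int_0^\infty q(\max\{t,s/4-1\})\,ds=8(t+1)q(t)+8\int_t^\infty q(s)\,ds\le16\,\bar q(t).$$
This proves (7).

**Step 5: Summation.** If $y_b\in B_\beta$ and $t_\beta\le m$, then the atoms of $\beta$ lie within $2m+2$ of $b$. By (D2) and $|\beta|\le4$, there are at most $Cm^{12}$ such supports for $m\ge1$. Equations (6) and (7) give, for almost all $g$ and markers and uniformly in $L$,
$$\begin{aligned}|\Theta_L|+|\nabla_b\Theta_L|&\le C\sum_{i\ge0}(R_0+i+1)^{12}\,\bar q(R_0+i-6k)\\&\le C\int_{R-11k}^\infty t^{12}\,\bar q(t)\,dt\le C\int_{R-11k}^\infty t^{13}q(t)\,dt.\end{aligned}$$
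The second inequality uses monotonicity and $R\ge12k$. The third exchanges the order of integration.

The gradient of $\mathbb E\,\Theta_L$ falls either on $\Theta_L$ or on the density of $y_b$, so
$$|\nabla_b\,\mathbb E\,\Theta_L|\le\operatorname{ess\,sup}|\nabla_b\Theta_L|+\|\nabla\varphi\|_{L^1}\operatorname{ess\,sup}|\Theta_L|.$$
Together with (5), this proves the error bound, which implies $\alpha_{\rm cons}\ge\alpha_{\rm quad}$. The reverse inequality follows from $q_k\le16\,e_k$. ∎

## D Proof of Theorem 4

Let $d=d_{4k}$, $I=\int_{JR-1}^\infty d(t)\,dt$ and $I_0=\int_0^\infty d(t)\,dt<\infty$. Take $Y,b,\beta$ as in the definition of $q_k(R)$. By (G2), two atoms $a,c\in\beta\cup\{b\}$ are more than $JR$ apart.

If $b$ is one of them, then Lemma 1 gives
$$|\Delta_\beta F_b(Y)|\le16\,d(JR)\le16\,I\le16\,I_0^{1/(p+1)}I^{p/(p+1)}.$$

Otherwise, $\Delta_\beta F_b(Y)$ is a sum of at most four terms $\pm\Delta_{\{a,c\}}F_b(Y')$, where $Y'$ and $Y'\setminus\{a,c\}$ lie in $\mathcal D_k$. Fix one such term and a unit vector $n$. Let $Y'_\xi$ be the configuration in which $b$ is moved to $x_b+\xi n$. For $0\le\zeta\le\zeta_0:=1/(4k)$, consider the work
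$$h(\zeta)=\int_0^\zeta n\cdot\Delta_{\{a,c\}}F_b(Y'_\xi)\,d\xi.$$
We first bound $h$, and then its derivative at zero.

Regard $h(\zeta)$ as a function of $x_a$. The terms in which $a$ is deleted do not depend on $x_a$. For the other terms, the joint potential of $a$ and $b$ from (A2) gives
$$\nabla_ah(\zeta)=\Delta_{\{c\}}F_a(Y'_\zeta)-\Delta_{\{c\}}F_a(Y'_0).$$
Move $a$ along the ray that points away from $c$, detoured around $Y'\setminus\{a\}$ with $\delta=1/(2k)$. All configurations involved are $(k+1)$-dense, have distances at least $1/(4k)$, and have at most $k+2$ exceptional atoms in (D2). They thus lie in $\mathcal D_{4k}$.

At parameter $s$, the atoms $a$ and $c$ are more than $JR-1+s$ apart. By (1), $|\nabla_ah(\zeta)|\le4\,d(JR-1+s)$. Moreover, $h(\zeta)\to0$ along the path, because the influence of $a$ on $F_b$ tends to zero by (1) and (A4). The path has speed at most $2$, so in the original configuration
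$$|h(\zeta)|\le8I\qquad(0\le\zeta\le\zeta_0).$$

By (A3), $|h^{(p+1)}|\le M$ for a constant $M=M(F,k,p)$. Taylor's formula and the equivalence of norms on polynomials of degree $p$ give the standard interpolation inequality
$$|h'(0)|\le C_p\big(\zeta^{-1}\sup|h|+\zeta^pM\big)\qquad(0<\zeta\le\zeta_0).$$
If $I=0$, then $h=0$. Otherwise we choose $\zeta=\zeta_0(I/I_0)^{1/(p+1)}$ and obtain $|h'(0)|\le CI^{p/(p+1)}$. Since $h'(0)=n\cdot\Delta_{\{a,c\}}F_b(Y')$ and $n$ was arbitrary, the theorem follows. ∎

## E Proof of Theorem 2

**Parameters.** Choose $\lambda\in[J,2]$ and $\theta$ with
$$0\le\theta\le\min\Big\{\frac1{p+1},\,1-\frac1\lambda\Big\},\qquad\lambda(1-\theta)=\kappa,$$
where $1/(p+1)=0$ for $p=\infty$. For $\kappa\ge J$, take $\lambda=\kappa$ and $\theta=0$. For $\kappa_p\le\kappa<J$, take $\lambda=J$ and $\theta=1-\kappa/J$. Write $\lambda=2/\sqrt{1+z^2}$ with $0\le z\le1/\sqrt2$.

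For integers $j\ge j_0$, with $j_0$ large, let the template $P_j$ consist of four outer and two central points:
$$\tfrac j2(\pm1,0,z),\qquad\tfrac j2(0,\pm1,-z),\qquad\big(0,0,\pm\tfrac12\sqrt j\big).$$
It has diameter $j$ and radius $j/\lambda$. The central points are $\sqrt j$ apart, and all other distances are at least $j/2$. Number the points, and denote their distances by $\ell^j_{mn}$.

**The force field.** Let $\chi\ge0$ be smooth and supported in $[-\frac14,\frac14]$, with $\chi(0)=1$. For a set $S$ of six atoms, define
$$w_j(S)=\sum_{\text{orderings }a_1,\dots,a_6\text{ of }S}\ \prod_{m<n}\chi\big(|x_{a_m}-x_{a_n}|-\ell^j_{mn}\big).$$
On the support of $w_j$ we have $|\operatorname{diam}S-j|\le\frac14$, so these supports are disjoint. On this support $S$ also has a unique closest pair, whose distance we denote by $\rho(S)$. We call these two atoms central. Each of them is within $j/\lambda+\sqrt j$ of all atoms of $S$. Set
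$$A_j=e^{-j-\sqrt j},\qquad\nu_j=je^{\theta j},\qquad v_j(S)=A_jw_j(S)\big(2+\sin(\nu_j(\rho(S)-\sqrt j))\big),$$
and let $v=\sum_jv_j$ and $F_b(X)=-\sum_{b\in S\subseteq X,\,|S|=6}\nabla_bv(S)$.

Derivatives of $v_j$ of order $m$ are $O(A_j\nu_j^m)$. On $\mathcal D_k$, each atom belongs to $O(j^{15})$ sets in the support of $v_j$. The series $\sum_jj^{15}A_j\nu_j^m$ converges for every finite $m\le p+1$, because $\theta m\le1$. This proves (A1)–(A3).

**Upper bounds.** The force from $v_j(S)$ is $O(A_j)$ on an outer atom and $O(A_j\nu_j)$ on a central atom.

Consider the direct model that keeps the sets $S$ lying within distance $R$ of $b$. If $b$ is an outer atom of an omitted set, then $j>R-1$. If it is central, then $j/\lambda+\sqrt j>R$. Since $\lambda(1-\theta)\ge1$, summing the omitted terms gives $d_k(R)\le e^{-R+o(R)}$. In particular (A4) holds.

For a conservative model, keep the terms with $j/\lambda+\sqrt j\le R$, and assign half of $v_j(S)$ to each central atom. This gives $e_k(R)\le e^{-\kappa R+o(R)}$.

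**Lower bounds.** Let $S$ be a set of six atoms that are more than $10$ apart. Let $Y$ consist of $S$ and one atom at each point of $\mathbb Z^3$ at distance at least $1$ from $S$. Then $Y$ and $Y\setminus S$ lie in $\mathcal D_3$. For $b\in S$, every other set of six atoms cancels in the mixed difference, so
$$\Delta_{S\setminus\{b\}}F_b(Y)=-\nabla_bv(S).\tag{8}$$

Start from $S=P_j$, and move the outer atom $b$ at $\frac j2(1,0,z)$ by $\frac12$ in the first coordinate direction. The value of $v$ drops from at least $2A_j$ to zero. At some intermediate position we therefore have $|\nabla_bv|\ge4A_j$, while another atom of $S$ is at least $j$ away. Lemma 1 and (8) give $d_k(R)\ge A_j/8$ for $j>R$. Hence $d_k(R)\ge e^{-R+o(R)}$.

Next, let $S=P_j$ and let $b$ be central. Since $w_j(P_j)\ge1$ and $\nabla w_j$ is bounded uniformly in $j$, we have $|\nabla_bv(P_j)|\ge A_j\nu_j/2$ for large $j$. Lemma 1 and (8) give $e_k(R)\ge A_j\nu_j/64$ for $j>\lambda R$. Hence $e_k(R)\ge e^{-\kappa R+o(R)}$. ∎

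**Optimality in Corollary 1.** Take $\lambda=J$ and $\theta=0$, and keep a single term $v_j$ with $j$ large. Its forces have range at most $j+1$. The last argument shows that $e_k(R)>0$ for every $R<\sqrt{3/8}\,j$. ∎

## F Proof of Proposition 1

Take a conservative model of range $R$ with error at most $e_k(R)+\eta/2$. Every finite environment can be completed to a configuration in $\mathcal D$ by adding distant atoms. The site energy is thus defined on all finite environments, and Möbius inversion in the neighbors gives
$$u_a(X)=\sum_{j\ge0}\ \sum_{\text{distinct }c_1,\dots,c_j\ne a}v_j(x_{c_1}-x_a,\dots,x_{c_j}-x_a).$$
Here we suppress the dependence on species. The functions $v_j$ are $\mathrm O(3)$-invariant and $C^1$ away from collisions. They vanish if one of their arguments has norm larger than $R$. Only finitely many $j$ contribute on $\mathcal D_k$.

Multiply each $v_j$ by a smooth invariant cutoff that vanishes near collisions and equals one when all distances are at least $1/(2k)$. This does not change the forces on $\mathcal D_k$. The quotient $v_j/\prod_i\chi(x_{c_i}-x_a)$, with the envelope $\chi$ of Section 5, is now $C^1$ on the product of closed balls of radius $R'$. Approximate it in $C^1$ by a polynomial, and average this polynomial over $\mathrm O(3)$.

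After multiplying back by the envelopes, each term is a sum, over distinct neighbors, of products of one-atom functions. By inclusion–exclusion over coinciding indices, it is a polynomial in the stated moments. On $\mathcal D_k$, each force involves a bounded number of terms. A sufficiently close approximation therefore changes every force by at most $\eta/2$. ∎
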